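\documentclass[letterpaper,10pt,twocolumn,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bdiag}{bdiag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Linear Programming Reduction for
Gaussian Mixture Steering with Randomized Affine Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of Balci
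and Bakolas on steering a controllable, noise-free, discrete-time linear
system between finite mixtures of nondegenerate Gaussians. The cost is convex
quadratic with positive definite input weights. Each policy draws one affine
law at the initial time, using the posterior probabilities of the initial
components. The theorem states that a linear program yields a best policy in
this class. We first write the expected cost of any policy joining two
Gaussians as a constant plus two squares, both of which vanish under an
explicit affine law. This one identity replaces the separate solutions of the
mean and covariance steering problems, as well as the prior result that affine
laws are optimal. We then obtain the linear program by conditioning, without
assuming that each affine law ends on a prescribed target component. Finally,
we show by example that the restriction on the policies cannot be removed.
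\end{abstract}

\section{Introduction}\label{s:intro}
In this paper, we revisit the transfer of the state of a noise-free
discrete-time linear system from one Gaussian mixture model (GMM) to another,
in finite time and at least expected quadratic cost. For this task, Balci and
Bakolas \cite{BB} introduced a class $\Pi_r$ of policies that draw a label once
and then apply an affine law attached to that label. Their main result
\cite[Theorem~1]{BB} says that, for a controllable system and nondegenerate
components, a best policy in $\Pi_r$ is found from a transportation linear
program (LP). The coefficients of the LP are the optimal costs of steering one
Gaussian component to another. Our aim is an elementary proof of this theorem
that includes explicit formulas for those costs and for the gains.

\noindent\textit{Literature Review:}
Most of the work in the existing proofs lies in the problem for a single pair
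of Gaussians. In \cite{BB}, and again in the extended version \cite{BBext}, the
optimality of affine laws is taken from \cite{BBsdp}, and the mean is steered
by means of the KKT conditions. The covariance is steered by parametrizing the
gain with a null-space basis, minimizing in two stages, and applying von
Neumann's trace inequality on the orthogonal group. The law of the terminal
state is then computed in \cite{BB} by integrating Dirac densities.

Two recent papers treat the mixture step more briefly. They also allow process
noise, which neither \cite{BB} nor the present paper does. Rapakoulias, Liu and
Tsiotras \cite{RLT} obtain the LP for Markov policies and the minimum-effort
cost, taking the pairwise controllers from Riccati or semidefinite programming
theory such as \cite{LRT}. Sivaramakrishnan, Pilipovsky and Phillips \cite{SPP}
condition on the label, as we do. They solve a quadratic program and a
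semidefinite relaxation for each pair, and they prove the relaxation tight by
duality, assuming invertible state matrices and strict feasibility. In
\cite{BB,RLT,SPP}, the terminal condition is imposed on each label separately.
Other approaches to the Gaussian problem use a vanishing entropy
regularization \cite{IK} or transport duality \cite{WR}.

The ideas that we combine are classical. The use of the fixed-endpoint
linear-quadratic cost as a transport cost appears in \cite{HPR,dB}. The
second-moment bound for quadratic transport is due to \cite{DL,OP,Gel}.
Aligning square roots of covariance matrices is standard in that theory
\cite{BJL}, and a singular value decomposition solves the steering problem
without state cost in \cite{GT}. The static version of the LP appears in
\cite{CGT}. Delon and Desolneux \cite[Proposition~4]{DD} prove that it is exact
over Gaussian mixture couplings, using the identifiability theorem of
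\cite{Tei,YS}. Our lower bound for mixtures follows their argument.

\noindent\textit{Main Contributions:}
Firstly, we replace the whole Gaussian part of the proof by the identity
\eqref{eq:squares}. It treats mean and covariance together, holds for
arbitrary policies, and exhibits the minimizer. It needs no multiplier,
null-space basis, trace inequality, Riccati equation or convex relaxation, and
singular state matrices require no separate treatment. Secondly, we deduce the
theorem with the terminal condition imposed only on the law of the terminal
state. Apart from basic linear algebra and probability, everything that we use
is proved below; in particular, we quote neither the Gaussian Wasserstein
formula nor identifiability. Finally, we give an example showing that
optimality within $\Pi_r$ does not extend to all policies.

\section{Problem Formulation}\label{s:problem}
\noindent\textbf{Notation:}
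We write $Q\succ0$ ($Q\succeq0$) for a symmetric positive definite
(semidefinite) matrix, and $\|x\|_Q^2=x\T Qx$. The vector of $r$ ones is
$\mathbf 1_r$, and $\bdiag$ forms a block diagonal matrix. The Gaussian law
with mean $\mu$ and covariance $\Sigma\succeq0$ is $\cN(\mu,\Sigma)$. It is
nondegenerate if $\Sigma\succ0$.

\noindent\textbf{Problem Setup and Formulation:}
The state $x_k\in\R^n$ and the input $u_k\in\R^m$ obey
\begin{equation}\label{eq:system}
 x_{k+1}=A_kx_k+B_ku_k,\qquad k=0,\dots,N-1.
\end{equation}
Given $R_k\succ0$, $Q_k\succeq0$ and reference points $x_k'$, the cost is
\[
 J=\sum_{k=0}^{N-1}\|u_k\|_{R_k}^2+\sum_{k=0}^{N}\|x_k-x_k'\|_{Q_k}^2 .
\]
Stack the inputs, states and reference points into vectors $U$, $X$ and $X'$.
Iterating \eqref{eq:system} gives $X=\Gamma x_0+\bH U$ for fixed matrices
$\Gamma$ and $\bH$, whose last block rows we call $\Phi$ and $\bB$. With
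$\bR=\bdiag(R_k)$ and $\bQ=\bdiag(Q_k)$,
\begin{align}
 x_N&=\Phi x_0+\bB U,\label{eq:end}\\
 J(x_0,U)&=\|U\|_{\bR}^2+\|\Gamma x_0+\bH U-X'\|_{\bQ}^2.\label{eq:cost}
\end{align}
Every policy, with or without memory, induces a conditional law of $U$ given
$x_0$. Conversely, every such law can be implemented by sampling $U$ at time
$0$. We let $\Pi$ be the set of these laws.

\begin{problem}[GMM Density Steering]\label{prob:gmm}
Let $p^0\in\R^r$ and $p^d\in\R^t$ be probability vectors, and let
$\nu_i^0=\cN(\mu_i^0,\Sigma_i^0)$ and $\nu_j^d=\cN(\mu_j^d,\Sigma_j^d)$ be
nondegenerate. Minimize $\E[J]$ over a given class of policies subject to
\eqref{eq:system} and
\[
 x_0\sim\rho_0:=\sum_{i=0}^{r-1}p_i^0\nu_i^0,\qquad
 x_N\sim\rho_d:=\sum_{j=0}^{t-1}p_j^d\nu_j^d .
\]
\end{problem}
Weights may be zero and components may be repeated. The only further
hypothesis is the one made in \cite{BB}.

\begin{assumption}\label{as:ctrb}
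The controllability Gramian $\bB\bB\T$ is nonsingular.
\end{assumption}

\section{Optimal Steering Between Gaussian Distributions}\label{s:gauss}
We begin with one component at each end.

\begin{problem}[Gaussian Steering]\label{prob:gauss}
Let $\nu_0=\cN(\mu_0,\Sigma_0)$ and $\nu_d=\cN(\mu_d,\Sigma_d)$ be
nondegenerate. Minimize $\E[J]$ over $\Pi$ subject to \eqref{eq:system},
$x_0\sim\nu_0$ and $x_N\sim\nu_d$.
\end{problem}

Let $C(\nu_0,\nu_d)$ be the infimum of the cost over the feasible affine
policies $U=\bar U+L(x_0-\mu_0)$. This is the quantity
$J^\star_{\rm mean}+J^\star_{\rm cov}$ of \cite{BB}. Indeed, the cost of such a
policy is $J_{\rm mean}(\bar U)=J(\mu_0,\bar U)$ plus a term $J_{\rm cov}(L)$
that does not involve $\bar U$, while the terminal mean constrains only
$\bar U$ and the terminal covariance only $L$.

The function $J(x,\cdot)$ is a quadratic polynomial with leading part
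$\|U\|_M^2$ and minimizer $v(x)$, where
\[
 M=\bR+\bH\T\bQ\bH\succ0,\quad v(x)=M^{-1}\bH\T\bQ(X'-\Gamma x).
\]
Define $F$ and $f$ by $Fx+f=\Phi x+\bB v(x)$, the terminal state reached with
this input. Assumption~\ref{as:ctrb} allows us to put
\[
 W=(\bB M^{-1}\bB\T)^{-1},\qquad K=M^{-1}\bB\T W .
\]
Since $\bB K=I$, the input
\begin{equation}\label{eq:point}
 U^\circ(x,y)=v(x)+K(y-Fx-f)
\end{equation}
takes $x_0=x$ to $x_N=y$. None of these objects depends on the boundary laws.

Next, take a singular value decomposition
$\Sigma_d^{1/2}WF\Sigma_0^{1/2}=V_dDV_0\T$, with $V_0,V_d$ orthogonal and $D$
diagonal. The matrices $S_0=\Sigma_0^{1/2}V_0$ and $S_d=\Sigma_d^{1/2}V_d$ are
invertible, whatever the rank of $F$, and satisfy
\begin{equation}\label{eq:factors}
\begin{gathered}
 S_0S_0\T=\Sigma_0,\qquad S_dS_d\T=\Sigma_d,\\
 S_d\T WFS_0=D\succeq0 .
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:gauss}
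Under Assumption~\ref{as:ctrb}, Problem~\ref{prob:gauss} is solved by the
affine policy
\begin{equation}\label{eq:opt}
 U=U^\circ\big(x_0,\ \mu_d+S_dS_0^{-1}(x_0-\mu_0)\big).
\end{equation}
With $\delta=\mu_d-F\mu_0-f$, its cost is
\begin{equation}\label{eq:value}
\begin{split}
 C(\nu_0,\nu_d)={}&\E[J(x_0,v(x_0))]+\|\delta\|_W^2\\
 &+\tr\big(W(\Sigma_d+F\Sigma_0F\T)\big)-2\tr D .
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
Take any feasible policy in $\Pi$, and put
\[
 z=x_N-Fx_0-f,\qquad e=U-U^\circ(x_0,x_N).
\]
Then $U-v(x_0)=Kz+e$. Also $\bB e=0$, because $U$ and $U^\circ(x_0,x_N)$ reach
the same terminal state. From $MK=\bB\T W$ we get $e\T MK=0$ and $K\T MK=W$.
Hence
\begin{equation}\label{eq:pyth}
\begin{split}
 J(x_0,U)-J(x_0,v(x_0))&=\|Kz+e\|_M^2\\
 &=\|z\|_W^2+\|e\|_M^2 .
\end{split}
\end{equation}
The vectors $\xi=S_0^{-1}(x_0-\mu_0)$ and $\eta=S_d^{-1}(x_N-\mu_d)$ each have
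mean zero and covariance $I$, and $z=\delta+S_d\eta-FS_0\xi$. By
\eqref{eq:factors},
\begin{align*}
 \E\|z\|_W^2&=\|\delta\|_W^2+\tr\big(W(\Sigma_d+F\Sigma_0F\T)\big)\\
            &\qquad-2\,\E[\eta\T D\xi],\\
 \E\|\eta-\xi\|_D^2&=2\tr D-2\,\E[\eta\T D\xi].
\end{align*}
Let $c$ be the right-hand side of \eqref{eq:value}. Subtracting these two
equations and using \eqref{eq:pyth}, we find
\begin{equation}\label{eq:squares}
 \boxed{\ \E[J]=c+\E\|\eta-\xi\|_D^2+\E\|e\|_M^2\ }
\end{equation}
where both sides may be $+\infty$. Thus $\E[J]\ge c$. The policy \eqref{eq:opt}
gives $x_N=\mu_d+S_d\xi\sim\nu_d$, so it is feasible, with $\eta=\xi$ and
$e=0$. It therefore attains $c$. As it is affine, $c=C(\nu_0,\nu_d)$.
\end{proof}

\begin{remark}
The feedforward term and the gain of \eqref{eq:opt} are
\begin{align*}
 \bar U^\star&=v(\mu_0)+K\delta,\\
 L^\star&=K(S_dS_0^{-1}-F)-M^{-1}\bH\T\bQ\Gamma .
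\end{align*}
By the separation noted after Problem~\ref{prob:gauss}, they solve the mean
and covariance problems of \cite[Propositions~1 and~2]{BB}.
\end{remark}

\section{Reduction to a Linear Program}\label{s:lp}
We first recall the policies of \cite{BB} and compute their terminal laws and
costs. We then compare them with the feasible points of the LP.

\subsection{GMM Steering Policies}
Let $\varphi_i$ be the density of $\nu_i^0$. A policy in $\Pi_r$ consists of a
nonnegative $r\times t$ matrix $\lambda$ with unit row sums, together with
affine laws
\begin{equation}\label{eq:branch}
 U=\bar U_{ij}+L_{ij}(x_0-\mu_i^0),
\end{equation}
which we call branches. After observing $x_0$, the policy selects the branch
$(i,j)$ with probability
\begin{equation}\label{eq:gamma}
 \gamma_{ij}(x_0)=
 \frac{p_i^0\varphi_i(x_0)}{\sum_{h}p_h^0\varphi_h(x_0)}\,\lambda_{ij}
\end{equation}
and keeps it for the whole horizon. The free parameters are $\lambda_{ij}$,
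$\bar U_{ij}$ and $L_{ij}$. As in \cite[Section~IV-B]{BB}, the densities in
\eqref{eq:gamma} are fixed to be those of the initial components.

Let $\kappa_{ij}$ and $J_{ij}$ be the terminal law and the expected cost of the
branch \eqref{eq:branch} when it is applied to $x_0\sim\nu_i^0$. Being an
affine image of $\nu_i^0$, the law $\kappa_{ij}$ is Gaussian, possibly
degenerate.

\begin{proposition}\label{prop:mix}
If $x_0\sim\rho_0$, every policy in $\Pi_r$ satisfies
\[
 x_N\sim\sum_{i,j}p_i^0\lambda_{ij}\kappa_{ij},\qquad
 \E[J]=\sum_{i,j}p_i^0\lambda_{ij}J_{ij}.
\]
\end{proposition}

\begin{proof}
The denominator in \eqref{eq:gamma} is the density of $x_0$. So the
probability that $(i,j)$ is selected and $x_0$ lies in a Borel set
$\mathcal A$ is $p_i^0\lambda_{ij}\nu_i^0(\mathcal A)$. Both formulas follow by
conditioning on the selected branch.
\end{proof}

The next fact is the identifiability of finite Gaussian mixtures
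\cite{Tei,YS}. We include the classical argument, which also covers degenerate
laws.

\begin{proposition}\label{prop:indep}
Finitely many distinct Gaussian laws on $\R^n$, degenerate or not, are
linearly independent.
\end{proposition}

\begin{proof}
Suppose that $\sum_a\alpha_a\cN(\mu_a,\Sigma_a)=0$ is a nontrivial relation,
and discard its zero coefficients. Integrating $\exp(\theta\T x)$ gives
$\sum_a\alpha_a\exp g_a(\theta)=0$, where the polynomials
$g_a(\theta)=\mu_a\T\theta+\frac12\theta\T\Sigma_a\theta$ are distinct. Fix
$\theta$ at which the nonzero polynomial $\prod_{a<b}(g_a-g_b)$ does not
vanish. For $a\ne b$, the polynomial $s\mapsto g_a(s\theta)-g_b(s\theta)$
vanishes at $0$ but not at $1$, so it tends to $+\infty$ or $-\infty$ as
$s\to\infty$. Choose $b$ so that $g_b(s\theta)$ is the largest exponent for all
large $s$. Dividing the relation at $s\theta$ by $\exp g_b(s\theta)$ and
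letting $s\to\infty$ gives $\alpha_b=0$, a contradiction.
\end{proof}

\subsection{Reduction to the LP}
We can now prove \cite[Theorem~1]{BB}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:ctrb} hold, and let $\bC_{ij}=C(\nu_i^0,\nu_j^d)$ be the
sum of the optimal mean and covariance steering costs, given by
\eqref{eq:value}. The linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
 \min_{\tilde\lambda\in\R^{r\times t}}\quad&\tr(\bC\T\tilde\lambda)\\
 \mathrm{s.t.}\quad&\tilde\lambda\mathbf 1_t=p^0,\quad
 \tilde\lambda\T\mathbf 1_r=p^d,\quad \tilde\lambda_{ij}\ge0
\end{aligned}
\end{equation}
has a solution. Given any solution $\tilde\lambda^\star$, put
$\lambda^\star_{ij}=\tilde\lambda^\star_{ij}/p_i^0$, taking any probability
vector as row $i$ if $p_i^0=0$. Let the branch $(i,j)$ be the law
\eqref{eq:opt} for the pair $(\nu_i^0,\nu_j^d)$. The resulting policy solves
Problem~\ref{prob:gmm} over $\Pi_r$, and its cost is the optimal value of
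\eqref{eq:lp}.
\end{theorem}

\begin{proof}
The feasible set of \eqref{eq:lp} is compact and contains $p^0(p^d)\T$, so a
solution exists. By Proposition~\ref{prop:gauss}, the stated policy has
$\kappa_{ij}=\nu_j^d$ and $J_{ij}=\bC_{ij}$. By Proposition~\ref{prop:mix}, its
terminal law is $\sum_{i,j}\tilde\lambda^\star_{ij}\nu_j^d=\rho_d$ and its cost
is $\tr(\bC\T\tilde\lambda^\star)$.

Now take any feasible policy in $\Pi_r$, with branches indexed by $(i,\ell)$.
By Proposition~\ref{prop:mix},
\[
 \sum_{i,\ell}p_i^0\lambda_{i\ell}\kappa_{i\ell}=\sum_jp_j^d\nu_j^d .
\]
By Proposition~\ref{prop:indep}, each Gaussian law $\kappa$ has the same total
weight $\omega(\kappa)$ on the two sides. We share the weight of each branch
among the target components that equal its terminal law. That is, we set
\[
 w_{i\ell j}=p_i^0\lambda_{i\ell}\,\frac{p_j^d}{\omega(\nu_j^d)}
 \quad\text{if }\kappa_{i\ell}=\nu_j^d\text{ and }p_j^d>0,
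\]
and $w_{i\ell j}=0$ otherwise. The two expressions for $\omega$ give
$\sum_jw_{i\ell j}=p_i^0\lambda_{i\ell}$ and $\sum_{i,\ell}w_{i\ell j}=p_j^d$.
Hence $\tilde\lambda_{ij}=\sum_\ell w_{i\ell j}$ is feasible for \eqref{eq:lp}.
If $w_{i\ell j}>0$, the branch $(i,\ell)$ steers $\nu_i^0$ to $\nu_j^d$, so
$J_{i\ell}\ge\bC_{ij}$. Therefore
\[
 \E[J]=\sum_{i,\ell,j}w_{i\ell j}J_{i\ell}
 \ge\tr(\bC\T\tilde\lambda)\ge\tr(\bC\T\tilde\lambda^\star).\qedhere
\]
\end{proof}

\begin{remark}
The nonlinear program in \cite[Section~IV-B]{BB} imposes $\kappa_{ij}=\nu_j^d$
and $\sum_ip_i^0\lambda_{ij}=p_j^d$ as constraints. For that formulation,
Proposition~\ref{prop:indep} can be omitted, and the second paragraph of the
proof reduces to $J_{ij}\ge\bC_{ij}$ with
$\tilde\lambda_{ij}=p_i^0\lambda_{ij}$. The argument given above shows that
these constraints do not raise the optimal cost. It also applies unchanged when
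$\ell$ ranges over any finite set, so adding finitely many branches cannot
lower the cost.
\end{remark}

\begin{remark}
Policies in $\Pi_r$ remember $x_0$ and the selected branch. If a law of the
form $u_k=\pi_k(x_k)$ is wanted, draw $u_k$ from its conditional law given
$x_k$ under the policy of Theorem~\ref{thm:main}. By induction on $k$, the law
of each pair $(x_k,u_k)$ is unchanged, and hence so are the expected cost and
the terminal law. Markov policies of this kind are studied in \cite{RLT}.
\end{remark}

\section{Numerical Examples}\label{s:examples}
Both examples are computed exactly, and neither is used in the proof. The
first illustrates the formulas, and the second delimits the theorem.

\subsection{Scalar Integrator with a State Cost}
Let $x_{k+1}=x_k+u_k$, $N=2$ and $J=u_0^2+u_1^2+x_1^2$. Then
$M=\bdiag(2,1)$, $v(x)=(-x/2,0)\T$, $J(x,v(x))=x^2/2$, $F=1/2$, $f=0$ and
$W=2/3$. For standard deviations $\sigma_0$ and $\sigma_d$, we have
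$D=\sigma_0\sigma_d/3$, and \eqref{eq:value} becomes
\[
 C=\tfrac23\big(\mu_0^2-\mu_0\mu_d+\mu_d^2
   +\sigma_0^2-\sigma_0\sigma_d+\sigma_d^2\big).
\]
For $\rho_0=\frac34\cN(0,1)+\frac14\cN(3,1)$ and
$\rho_d=\frac12\cN(0,4)+\frac12\cN(3,4)$, we obtain
\[
 \bC=\begin{bmatrix}2&8\\8&8\end{bmatrix},\qquad
 \tilde\lambda^\star=\begin{bmatrix}1/2&1/4\\0&1/4\end{bmatrix}.
\]
The least cost over $\Pi_r$ is $5$. The branch $(i,j)$ ends at
$x_2=\mu_j^d+2(x_0-\mu_i^0)$ and passes through $x_1=(x_0+x_2)/3$.

\subsection{A Cheaper Policy Outside the Class}
In the static setting, optimal couplings of mixtures are in general not
Gaussian mixtures \cite[Proposition~3]{DD}. The following example shows that
the LP value can be beaten even by a policy of the form
\eqref{eq:branch}--\eqref{eq:gamma}, once other Gaussian densities are allowed
in \eqref{eq:gamma}.

Let $x_1=x_0+u_0$, $N=1$ and $J=u_0^2$. Index the components by
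$i,j\in\{-1,1\}$, give them all weight $1/2$, and take $\nu_i^0=\cN(0,1)$ and
$\nu_j^d=\cN(j,\varepsilon^2)$ with $\varepsilon>0$. Every entry of $\bC$, and
hence the LP value, equals $2+\varepsilon^2-2\varepsilon$.

In \eqref{eq:gamma}, replace $\varphi_i$ by the density of $\cN(i,1)$ and take
$\lambda_{ij}=1/2$, so that $\gamma_{ij}(x)=(1+i\tanh x)/4$. Let the branch
$(i,j)$ produce $x_1=i+\varepsilon jx_0$. If $\varphi$ is the standard normal
density, the selected index $i$ and the variable $y=jx_0$ have joint density
\[
 \sum_{j=\pm1}\tfrac14\big(1+i\tanh(jy)\big)\varphi(y)=\tfrac12\varphi(y).
\]
Thus $x_1\sim\rho_d$ exactly. The selected $j$ has mean zero and is independent
of $x_0$, so
\[
 \E[(x_1-x_0)^2]=2+\varepsilon^2-2\,\E[x_0\tanh x_0].
\]
This is below the LP value whenever $0<\varepsilon<\E[x_0\tanh x_0]$.
Consequently, Theorem~\ref{thm:main} extends neither to $\Pi$ nor to the class
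in which the densities in \eqref{eq:gamma} are free parameters.

\section{Conclusion}\label{s:conclusion}
In this paper, we reproved the theorem of Balci and Bakolas that, for a
controllable noise-free linear system, quadratic-cost steering between
nondegenerate Gaussian mixtures over the class $\Pi_r$ reduces to a
transportation LP. One sum-of-squares identity supplies the pairwise costs, the
gains and their optimality. Conditioning and the linear independence of
Gaussian laws complete the proof. The identity relies on the terminal state
being determined by the initial state and the inputs, and we make no claim for
systems with process noise or with state or input constraints.

\end{document}
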